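# On Eventually Independent Stick-Breaking for Homogeneous NRMIs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size-biased stick-breaking weights of a homogeneous normalized random measure with independent increments (hNRMI) are independent only in the Dirichlet and normalized stable cases. We ask when they can be coupled with an independent sequence so that only finitely many terms differ. For an arbitrary Lévy density, this is possible only if the Laplace exponent satisfies $\psi(u^2)/\psi(u)\to2$ or $\psi(u^2)/\psi(u)\to\infty$. Under a regularity condition of von Mises type at the origin, we give an integral test that is sufficient and, under a further monotonicity assumption, necessary. When the test is passed, one explicit formula gives the independent weights. It extends Sethuraman's construction and does not involve the density of the total mass. We also prove that two hNRMIs with positive Lévy densities and a common nonatomic base measure are equivalent if their weights eventually coincide, and mutually singular otherwise.

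**Keywords:** Bayesian nonparametrics, equivalence and singularity, exact coupling, normalized random measures with independent increments, size-biased permutation, stick-breaking representation.

## 1 Introduction

Dividing a completely random measure by its total mass produces the priors that Regazzini et al. (2003) called normalized random measures with independent increments. In the homogeneous case such a prior can be written as

$$\tilde p=\sum_{j\ge1}\tilde p_j\,\delta_{Y_j},\qquad \tilde p_j=V_j\prod_{i<j}(1-V_i),\tag{1}$$

with i.i.d. locations $Y_j$ that are independent of the weights $V_i$. Throughout, the masses $\tilde p_j$ are in size-biased order, which is the order in which a sample from $\tilde p$ discovers them.

Stick-breaking is most useful when the $V_i$ are independent (Ishwaran and James, 2001). This happens for the Dirichlet process (Sethuraman, 1994) and for the normalized stable process (Perman et al., 1992). By a theorem of Pitman (1996), it happens for no other hNRMI. Gil-Leyva et al. (2026) extend Pitman's characterization, under additional conditions, to Markov weights.

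Favaro et al. (2016) express the conditional laws of the $V_i$ for a general hNRMI as ratios of integrals against the density of the total mass, and they ask for a description by variables that are easy to simulate. Such descriptions, with dependent weights, are known for models derived from the stable subordinator (Favaro et al., 2012; James, 2013; Favaro et al., 2014; Cerquetti, 2026). For a general intensity the unnormalized jumps have a simple description (Perman et al., 1992; Lee et al., 2019), but each $V_i$ is then a function of infinitely many of them.

These results leave open how much dependence there is. It might be removable by changing finitely many weights, or it might persist along the whole sequence. In the first case we call the weights *eventually independent*. Our results on this question are stated in terms of the Lévy density $\rho$ and the Laplace exponent $\psi$.

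The first result is an asymptotic counterpart of Pitman's theorem, valid for every Lévy density. Eventual independence forces $\psi(u^2)/\psi(u)$ to converge either to $2$, as for the Dirichlet process, or to $\infty$, as for the stable process.

The second result goes in the opposite direction. Let $\psi(u_i)=i$, let $\xi_1,\xi_2,\dots$ be independent with $\xi_i$ having density $v\,e^{-u_iv}\rho(v)/\psi'(u_i)$, and set

$$V_i^*=1-\exp\{-\xi_i/\psi'(u_i)\}.\tag{2}$$

If $\rho$ is regular at the origin (Definition 2) and passes an integral test, then $V_i=V_i^*$ for all large $i$ in a suitable coupling. Under a monotonicity assumption the test is sharp: when it fails, no independent sequence will do. The test is passed by the usual power-law intensities, including ones whose hNRMI is singular with respect to every Pitman–Yor process. Between the Dirichlet-like and the power-law priors lies a range in which dependence persists. For instance, there is a smooth family with

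$$\psi(u)\sim \log u\,\exp\{(\log\log u)^q\},\qquad q>0,$$

whose weights are eventually independent exactly when $q<1/2$ or $q>2$.

A heuristic explains why there are two regimes. If $\psi(u)$ grows like $(\log u)^{1/\gamma}$, the logarithm of the mass left after $n$ breaks fluctuates like $n^{\gamma-1}B(n)$, where $B$ is a Brownian motion. This process has independent increments for $\gamma=1$ and, by time inversion, in the limiting case $\gamma=0$. It has them for no other $\gamma$.

Section 2 fixes the notation. Section 3 contains the main theorems and examples. Section 4 relates eventual coincidence of weights to equivalence of priors. Concluding remarks are in Section 5, and the proofs are in Section 6.

## 2 Normalized random measures with independent increments

Let $\tilde\mu$ be a completely random measure on a Polish space, without drift or fixed atoms, with Lévy intensity $\rho(v)\,dv\,P_0(dy)$. Here $P_0$ is a nonatomic probability measure, and the total mass parameter is absorbed into $\rho$. By a *Lévy density* we always mean a function $\rho\ge0$ with

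$$\int_0^\infty\min\{v,1\}\rho(v)\,dv<\infty,\qquad\int_0^\infty\rho(v)\,dv=\infty .$$

The total mass $T$ of $\tilde\mu$ then has a density $f_T$ on $(0,\infty)$, and $\tilde p=\tilde\mu/T$ is the associated hNRMI. The Laplace exponent

$$\psi(u)=\int_0^\infty(1-e^{-uv})\rho(v)\,dv$$

is an increasing concave bijection of $[0,\infty)$ with $\psi'(u)\to0$. It is also the expected number of distinct values in a sample from $\tilde p$ whose size, given $\tilde\mu$, is Poisson with mean $uT$.

### 2.1 Size-biased order and coupling

Give each jump $v$ of $\tilde\mu$ an independent exponential clock with rate $v$. Let $U_1<U_2<\cdots$ be the ringing times and $J_1,J_2,\dots$ the corresponding jumps. These are in size-biased order, so the weights in (1) are

$$V_i=J_i/T_{i-1},\qquad T_i=\sum_{j>i}J_j .$$

The pairs $(U_i,J_i)$ form a Poisson process with intensity $ve^{-uv}\rho(v)\,du\,dv$. We use three standard facts (Perman et al., 1992, Sections 2 and 4; Pitman, 2003).

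- **(P1)** The variables $\Gamma_i=\psi(U_i)$ are the partial sums of i.i.d. unit exponentials. Given all the $U_i$, the $J_i$ are independent with densities $ve^{-U_iv}\rho(v)/\psi'(U_i)$.
- **(P2)** Given $(U_j,J_j)_{j\le i}$ with $U_i=u$, the law of $(J_j)_{j>i}$ is the law of $(J_j)_{j\ge1}$ reweighted by $e^{\psi(u)-uT}$.
- **(P3)** For almost every $t$, $tf_T(t)=\int_0^tv\rho(v)f_T(t-v)\,dv$. The sequence $(T_i)_{i\ge0}$ is a Markov chain, and given $T_i=t$ the jump $J_{i+1}$ has density $v\rho(v)f_T(t-v)/\{tf_T(t)\}$.

**Definition 1.** *Two random sequences* eventually coincide *if they can be realized on one probability space so that, almost surely, their $i$th terms agree for all large $i$. A sequence is* eventually independent *if it eventually coincides with some sequence of independent variables.*

Let $d_n$ be the total variation distance between the laws of two sequences after their first $n$ terms are deleted. By the maximal coupling theorem (Goldstein, 1979; Thorisson, 2000, Chapter 4), there is a coupling in which, for every $n$, the probability of a disagreement after index $n$ equals $d_n$. Moreover, $d_n$ decreases to the distance between the two laws on the tail $\sigma$-field. Eventual coincidence is therefore equivalent to $d_n\to0$, and also to agreement on the tail $\sigma$-field.

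### 2.2 Regular Lévy densities

On the scale $x=\log(1/v)$, put

$$\Lambda(x)=\int_{e^{-x}}^\infty\rho(v)\,dv,\qquad\lambda(x)=e^{-x}\rho(e^{-x}),\qquad\ell(x)=\frac{\Lambda(x)}{\lambda(x)} .$$

**Definition 2.** *A Lévy density $\rho$ is* regular with index $\gamma\in[0,\infty)$ *if it is positive and continuously differentiable near the origin, and*

$$\lim_{x\to\infty}\ell'(x)=\gamma,\qquad\liminf_{x\to\infty}\ell(x)>1 .$$

The first condition is of von Mises type. The second is automatic when $\gamma>0$, and it excludes power laws with exponent $\sigma=1$. The $\sigma$-stable density has $\ell=1/\sigma$ and $\gamma=0$, while the gamma density has $\gamma=1$. We shall often use the identity

$$r:=\frac{\lambda'}{\lambda}=\frac{1-\ell'}{\ell}.\tag{3}$$

## 3 Stick-breaking representation

We begin with the restriction that needs no regularity.

**Theorem 1.** *Let $\rho$ be any Lévy density. If the weights $(V_i)$ are eventually independent, then $t\mapsto\log\psi^{-1}(t)$ is regularly varying at infinity with index $1$ or $0$. In particular,*

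$$\lim_{u\to\infty}\frac{\psi(u^2)}{\psi(u)}\ \text{ exists and equals }2\text{ or }\infty .$$

For a regular density and large $t$, define

$$\mathcal I(t)=\int_{\{x:\,\Lambda(x)>t\}}\frac{\{\ell'(x)(1-\ell'(x))\}^2}{\ell(x)}\,dx .$$

We write $\mathcal I<\infty$ if this is finite for large $t$. Since $dx/\ell=d\log\Lambda$ has infinite mass, $\mathcal I<\infty$ implies $\gamma\in\{0,1\}$.

**Theorem 2.** *Let $\rho$ be regular with $\mathcal I<\infty$. Then $(V_i)$ eventually coincides with the independent sequence $(V_i^*)$ in (2). There are a coupling and constants $c,C>0$ such that, for large $n$,*

$$\mathbb P(V_i\ne V_i^*\text{ for some }i>n)\le C\{\mathcal I(\sqrt n)^{1/2}+n^{-c}\}.$$

**Theorem 3.** *Let $\rho$ be regular, and let $\ell'$ be monotone for large $x$. The following are equivalent:*

1. *$(V_i)$ is eventually independent;*
2. *$(V_i)$ eventually coincides with $(V_i^*)$;*
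3. *$\mathcal I<\infty$.*

The monotonicity assumption holds whenever $\Lambda$ is, for large $x$, a logarithmico-exponential function in the sense of Hardy (1910).

### 3.1 Dirichlet and generalized Dirichlet processes

Let $\rho(v)=a\sum_{j=1}^ke^{-jv}/v$. Then $\ell(x)\sim x$ and $r(x)=O(e^{-x})$, so $\ell'-1=O(xe^{-x})$ and $\mathcal I<\infty$. In (2), $\xi_i$ is exponential with rate $j+u_i$, where $j$ is drawn with probability proportional to $1/(j+u_i)$.

For $k=1$ we have $\psi'(u)=a/(1+u)$, and the $V_i^*$ are i.i.d. beta$(1,a)$. Thus (2) contains Sethuraman's construction exactly.

### 3.2 Power-law intensities

Suppose that $\rho$ is positive and continuously differentiable near $0$, and that for some $\sigma\in(0,1)$

$$r(x)\to\sigma,\qquad\int^\infty\{r(x)-\sigma\}^2dx<\infty.\tag{4}$$

Then $\ell\to1/\sigma$ by l'Hôpital's rule, and (3) reads $\ell'=-\sigma(\ell-1/\sigma)-(r-\sigma)\ell$. Solving this linear equation and applying Young's inequality shows that $\ell-1/\sigma$ is square integrable at infinity, and hence so is $\ell'$. So $\rho$ is regular with $\gamma=0$ and $\mathcal I<\infty$.

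Condition (4) holds for the generalized gamma density $av^{-1-\sigma}e^{-\tau v}/\Gamma(1-\sigma)$. With $\beta=a\tau^\sigma/\sigma$, formula (2) becomes

$$V_i^*=1-\exp\Big\{-\frac{G_i}{\sigma(i+\beta)}\Big\},\qquad G_i\ \text{i.i.d. gamma}(1-\sigma,1).$$

It also holds for stable-beta densities, for finite sums of generalized gamma densities, and for

$$v^{-1-\sigma}\{\log(e+1/v)\}^{p}\quad(p\ne0),\qquad\quad v^{-1-\sigma}+v^{-1-\sigma_1}\quad(\sigma/2\le\sigma_1<\sigma).\tag{5}$$

The hNRMIs defined by (5) are singular with respect to every Pitman–Yor process; see Section 4.

### 3.3 Logarithmic intensities

By Theorem 1, an hNRMI with $\psi(u)=(\log u)^{p+o(1)}$ and $p\in[0,\infty)\setminus\{1\}$ never has eventually independent weights.

To see both ends of the dependent range, let $\Lambda(x)=x\exp\{(\log x)^q\}$ for large $x$. With $w=\log x$ we have $\ell=x/(1+qw^{q-1})$.

- If $q<1$, then $1-\ell'\sim qw^{q-1}$, and $\mathcal I$ behaves like $\int^\infty w^{2q-2}dw$.
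- If $q=1$, then $\gamma=1/2$.
- If $q>1$, then $\ell'\sim w^{1-q}/q$, and $\mathcal I$ behaves like $\int^\infty w^{1-q}dw$.

By Theorem 3, the weights are eventually independent exactly when $q<1/2$ or $q>2$. This is the family mentioned in Section 1, since $\psi(u)\sim\Lambda(\log u)$ by (13) below.

## 4 Equivalence and singularity

Eventual coincidence of weights has an exact meaning for the priors. In this section $\tilde p$ and $\hat p$ are hNRMIs with the same $P_0$ and with Lévy densities $\rho$ and $\hat\rho$ that are positive almost everywhere on $(0,\infty)$.

**Theorem 4.** *The laws of $\tilde p$ and $\hat p$ are equivalent if their weights eventually coincide, and mutually singular otherwise. If $\rho$ is regular with $\mathcal I<\infty$, then the law of $\tilde p$ is equivalent to that of the stick-breaking prior with the independent weights (2).*

Two Poisson processes with positive intensity functions have equivalent laws if the square roots of these functions differ by an $L^2$ function, and singular laws otherwise (Takahashi, 1990). Normalization ignores a common rescaling of the jumps. Hence $\tilde p$ and $\hat p$ have equivalent laws whenever

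$$\int_0^1\Big\{\sqrt{\hat\rho(v)}-\sqrt{c\rho(cv)}\Big\}^2dv<\infty\quad\text{for some }c>0.\tag{6}$$

Whether (6) is necessary depends on the index.

**Theorem 5.** *Let $\rho$ be regular with index $\gamma$.*

1. *If $\gamma<1/2$, then for every $\hat\rho$ the laws of $\tilde p$ and $\hat p$ are equivalent if and only if (6) holds.*
2. *If $\gamma>1/2$, then for every $\delta\in(0,1)$ there is a $\hat\rho$ with $\hat\rho/\rho\in\{1/2,3/2\}$ for which (6) fails, although the laws of $\tilde p$ and $\hat p$ are equivalent and within $\delta$ in total variation.*

A Pitman–Yor process with positive discount is equivalent to a normalized stable process (Pitman and Yor, 1997, Proposition 14), and one with zero discount is a Dirichlet process. Part 1 therefore gives the singularity asserted after (5). By part 2, there is an hNRMI whose Lévy density differs from the gamma density by fifty percent everywhere, and whose weights are nevertheless eventually i.i.d. beta$(1,a)$.

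**Remark.** The generalized gamma and generalized Dirichlet models are known to be absolutely continuous with respect to stable and gamma models (Pitman, 2003; von Renesse et al., 2008). For them, eventual independence also follows from Theorem 4. That route is not available for (5).

**Remark.** Monotonicity cannot simply be removed from Theorem 3. Take a positive $\lambda$ equal to $e^{\sigma x}\{1+e^{-x}\sin(e^x)/\log x\}$ for large $x$. It satisfies (6) relative to the stable density, so its weights are eventually independent. It is regular, but $\ell'=-\cos(e^x)/(\sigma\log x)+O(e^{-\sigma x})$, so $\mathcal I=\infty$.

## 5 Concluding remarks

Exact independence singles out two hNRMIs. Independence up to finitely many weights holds for all the power laws in (4), and it fails throughout an intermediate range of logarithmic growth. Within the class of Theorem 3, the single formula (2) works whenever any independent sequence does.

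Theorem 2 answers the question of Favaro et al. (2016) for all but finitely many weights of the hNRMIs that it covers. It is not an exact sampler for the first weights, because the coupling index is not claimed to be a stopping time. Theorems 2 and 3 do not cover power laws with $\sigma=1$, or tails $\Lambda$ that grow more slowly than every power of $x$; the latter never give eventual independence, by Theorem 1. Theorem 5 leaves the case $\gamma=1/2$ open.

## 6 Proofs

The letters $c,C$ denote positive constants that may depend on $\rho$ and may change from line to line. We write $f\asymp h$ when $c\le f/h\le C$. Set

$$X_i=-\log T_i,\qquad D_i=X_i-X_{i-1}=-\log(1-V_i),$$

$$y(t)=\log\psi^{-1}(t),\qquad g(t)=-\log\psi'(\psi^{-1}(t)).$$

The function $g$ increases to infinity, and

$$\psi^{-1}(t)=e^{y(t)}=\int_0^te^{g(s)}ds.\tag{7}$$

### 6.1 Two lemmas

**Lemma 1.** *For $a,h>0$, each of*

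$$\mathbb P\{X_n>g(\Gamma_n+h)+a\mid\Gamma_n\},\qquad\mathbb P\{X_n<g(\Gamma_n-h)-a\mid\Gamma_n\}$$

*is at most $\exp\{-h(1-e^{-a})\}$, the second on the event $\Gamma_n>h$.*

*Proof.* Condition on $\Gamma_n=t$ and put $s=\psi^{-1}(t+h)-\psi^{-1}(t)$. By (P2), $\mathbb Ee^{-sT_n}=e^{-h}$. By (7), $s\le he^{g(t+h)}$. Markov's inequality gives

$$\mathbb P\{T_n<e^{-g(t+h)-a}\}\le\exp(he^{-a}-h).$$

For the other bound put $s=\psi^{-1}(t)-\psi^{-1}(t-h)\ge he^{g(t-h)}$. Then $\mathbb Ee^{sT_n}=e^h$, so $\mathbb P\{T_n>e^{-g(t-h)+a}\}\le\exp(h-he^a)$. Finally, $e^a-1\ge1-e^{-a}$. □

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The next lemma is a version of a bound of Kabanov et al. (1986).

**Lemma 2.** *Let $Q_i$ be laws with densities $q_i$. Let $\mathcal G_i$ be $\sigma$-fields such that either $\mathcal G_i\supseteq\sigma(D_j:j<i)$ for all $i$, or $\mathcal G_i\supseteq\sigma(D_j:j>i)$ for all $i$. Put*

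$$\eta=\sum_{i>n}\mathbb E\,H^2\big(\mathrm{law}(D_i\mid\mathcal G_i),Q_i\big).$$

*Then the law of $(D_i)_{i>n}$ is within $9\sqrt\eta$ of $\bigotimes_{i>n}Q_i$ in total variation.*

*Proof.* We may assume $\eta\le1$, and it suffices to treat finitely many indices. List them increasingly in the first case and decreasingly in the second. Let $p_i$ be the conditional density of $D_i$ given its predecessors in the list. By convexity, $\sum\mathbb EH^2(p_i,q_i)\le\eta$.

Put $R_i=\sqrt{q_i(D_i)/p_i(D_i)}-1$. Given the predecessors, $R_i$ has mean $-H^2(p_i,q_i)/2$ and second moment at most $H^2(p_i,q_i)$. Hence $\mathbb E\sum R_i^2\le\eta$ and $\mathbb E|\sum R_i|\le\sqrt\eta+\eta/2$.

The total variation distance equals $\mathbb E\{1-\prod(1+R_i)^2\}_+$. Outside an event of probability at most $4\eta$, all $|R_i|\le1/2$, and then $\log(1+R_i)\ge R_i-R_i^2$. So the distance is at most

$$4\eta+2\,\mathbb E\Big|\sum R_i\Big|+2\,\mathbb E\sum R_i^2\le9\sqrt\eta.\qquad\square$$

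### 6.2 Proof of Theorem 1

For $I=[a,b]$, let $\nu_n(I)=g(n+b\sqrt n)-g(n+a\sqrt n)$. Put $\zeta_n=(\Gamma_n-n)/\sqrt n$ and $M(n)=\sqrt n\,\nu_n([0,1])$.

*Step 1: eventual independence forces local regularity of $g$.* We claim that, for bounded intervals with $|I|<|I'|$,

$$\nu_n(I)\le\nu_n(I')+O(n^{-1/2}).\tag{8}$$

Suppose not. Then $a_n=\{\nu_n(I)-\nu_n(I')\}/5$ satisfies $a_n\sqrt n\to\infty$ along a subsequence, to which we restrict. Let $I$ have centre $z$ and half-length $p$, and let $I'$ have centre $z'$ and half-length $p+7\varepsilon$.

Fix $k$. For $1\le j\le k$, let $A_j\subset A_j'$ be the intervals with centre $c_j=2j(p+7\varepsilon)$ and half-lengths $p+2\varepsilon$ and $p+5\varepsilon$. The $A_j'$ are disjoint. For $A=[a,b]$, write

$$X(A)=X_{\lfloor n+b\sqrt n\rfloor}-X_{\lfloor n+a\sqrt n\rfloor},\qquad A^{\pm}=[a\mp\varepsilon,b\pm\varepsilon].$$

For fixed $a$ we have $\Gamma_{\lfloor n+a\sqrt n\rfloor}=n+\sqrt n\{\zeta_n+a+o_P(1)\}$. Apply Lemma 1 with $\varepsilon\sqrt n/2$ in place of $h$ and $a_n/2$ in place of $a$. It gives an event $\Omega_n$, with probability tending to one, on which

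$$\nu_n(\zeta_n+A^-)-a_n\le X(A)\le\nu_n(\zeta_n+A^+)+a_n\tag{9}$$

for all the intervals $A_j$ and $A_j'$.

Call $j$ *high* if $X(A_j)\ge\nu_n(I)-a_n$, and *low* if $X(A_j')\le\nu_n(I')+a_n$. On $\Omega_n$, the index $j$ is high when $|\zeta_n+c_j-z|\le\varepsilon$, and low when $|\zeta_n+c_j-z'|\le\varepsilon$. By the central limit theorem, each of these events has lower limiting probability at least $e^{-Ck^2}$, with $C$ independent of $k$.

Different values of $j$ involve disjoint blocks of weights. By eventual independence, each of the $2^k$ assignments of "high" and "low" has lower limiting probability at least $e^{-Ck^3}$. Compare this with the Gaussian tail. For a constant $C_1$ independent of $k$, and for large $n$, every assignment is realized by an outcome in $\Omega_n$ with $|\zeta_n|\le C_1k^{3/2}$.

Suppose two outcomes in $\Omega_n$ have values $\zeta,\zeta'$ of $\zeta_n$ with $|\zeta-\zeta'|\le\varepsilon$, and that $j$ is high in the first and low in the second. Since $\zeta+A_j^+\subset\zeta'+(A_j')^-$, (9) gives

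$$\nu_n(I)-2a_n\le\nu_n(\zeta+A_j^+)\le\nu_n(\zeta'+(A_j')^-)\le\nu_n(I')+2a_n,$$

which contradicts the definition of $a_n$. Different assignments therefore have $\varepsilon$-separated values of $\zeta_n$. Thus $2^k\le1+2C_1k^{3/2}/\varepsilon$, which is false for large $k$. This proves (8).

*Step 2: Gaussian fluctuations.* Let $p,q$ be positive integers with $|I|/p<|I'|/q$. Split $I$ and $I'$ into $p$ and $q$ equal parts and average (8) over pairs of parts. This gives $\nu_n(I)/p\le\nu_n(I')/q+O(n^{-1/2})$.

Take one of the two intervals to be $[0,1]$. Along any sequence of $n$, and for any $K_n\to\infty$ with $K_n\ge M(n)$, it follows that

$$\sqrt n\{g(n+z\sqrt n)-g(n)\}=zM(n)+o(K_n).$$

By monotonicity this holds locally uniformly in $z$. Lemma 1, with $h=\varepsilon\sqrt n$, $a=\varepsilon K_n/\sqrt n$ and $\varepsilon$ arbitrary, then yields

$$X_n-g(n)=\frac{M(n)}n(\Gamma_n-n)+o_P(K_n/\sqrt n).\tag{10}$$

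Now suppose $M(n)\to\infty$ along a sequence. Let $n^-=\lfloor n/2\rfloor$ and $n^+\in[2n,4n]$, and put $K=M(n^-)\vee M(n)$ and $K'=M(n)\vee M(n^+)$. Centre the increments $X_n-X_{n^-}$ and $X_{n^+}-X_n$ by the increments of $g$, and multiply them by $\sqrt n/K$ and $\sqrt n/K'$.

By (10), the resulting pair is tight with Gaussian subsequential limits. By eventual independence, these limits have independent coordinates. Computing the covariance of the leading terms gives

$$\frac{M(n)-M(n^-)}{K}\cdot\frac{n}{K'}\Big\{\frac{M(n^+)}{n^+}-\frac{M(n)}n\Big\}\to0 .$$

Let $E_\eta=\{n\ge2:M(n)\ge(1+\eta)M(n^-)\}$. We conclude that, along any sequence in $E_\eta$ with $M(n)\to\infty$,

$$\max_{2n\le j\le4n}\Big|\frac{M(j)/j}{M(n)/n}-1\Big|\to0.\tag{11}$$

*Step 3: the two alternatives.* Put $G(t)=\sum_{n\le t}M(n)/n$. Since $\sum_{n:\,n\le s<n+\sqrt n}n^{-1/2}\to1$ as $s\to\infty$,

$$\{1-o(1)\}g(t)\le G(t)\le\{1+o(1)\}g(t+\sqrt t).$$

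So if $G$ is regularly varying, then $g\sim G$.

Suppose first that $M$ is unbounded on $E_\eta$ for some $\eta\in(0,1/2)$. By (11), if $n\in E_\eta$ and $M(n)$ is large enough, then $M(2n)\ge\frac32M(n)$. Hence there is an $n$ with $2^kn\in E_\eta$ for all $k$ and $M(2^kn)\to\infty$. Applying (11) along this sequence shows that $M(j)/j$ is slowly varying. So $G$ and $g$ are regularly varying with index $1$. By (7), $g(t-1)\le y(t)\le g(t)+\log t$, and the same holds for $y$.

Otherwise $M$ is bounded on every $E_\eta$. The block sums $N_k=\sum_{2^k\le n<2^{k+1}}M(n)/n$ then satisfy $N_{k+1}\le(1+\eta)N_k+C_\eta$ for every $\eta>0$. Given an integer $p$, choose $\eta$ with $(1+\eta)^p\le2$. Then $N_k\le2N_{k-j}+O(1)$ for $1\le j\le p$, so $pN_k\le2G(2^k)+O(1)$.

Since $G\to\infty$ and $p$ is arbitrary, $N_k=o(G(2^k))$. Thus $G$ and $g$ are slowly varying. By (7), $y(t)\ge g(t/2)+\log(t/2)$, and hence

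$$y(2t)-y(t)\le\log4+g(2t)-g(t/2)=o(y(t)).$$

So $y$ is slowly varying.

The inverse of $y$ is $x\mapsto\psi(e^x)$, and the statement about $\psi(u^2)/\psi(u)$ follows in both cases. □

### 6.3 Estimates for regular densities

Choose $b<1$ and $x_0$ so that, on $[x_0,\infty)$, we have $1/\ell\le b$, $|r|\le b$ and $|\ell'-\gamma|<1$. For $x<x_0$, replace $\lambda(x)$ by $\lambda(x_0)e^{(x-x_0)/\ell(x_0)}$. This leaves $\Lambda$ unchanged on $[x_0,\infty)$ and makes $\ell$ constant on $(-\infty,x_0]$. We first derive estimates for the modified density, and then show that the modification is harmless.

On the whole line, $\ell$ is now Lipschitz, $1/\ell\le b$, and $|r|\le\min\{b,C/\ell\}$. If $\gamma=0$, then also $r>0$. Consequently, for $f=\lambda$ and $f=\Lambda$,

$$\frac{\ell(x)}{\ell(x+t)}\le C(1+|t|),\qquad\Big|\log\frac{f(x+t)}{f(x)}\Big|\le\min\Big\{b|t|,\frac{C|t|(1+|t|)}{\ell(x)}\Big\}.\tag{12}$$

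Let $\phi(x)=\psi(e^x)$. By Fubini's theorem, $\phi(x)=\int\Lambda(x+t)\exp(-t-e^{-t})\,dt$. The derivatives $\phi'$ and $\phi''$ are given by the same integral with $\lambda$ and $r\lambda$ in place of $\Lambda$. Since $b<1$, (12) gives

$$\phi\asymp\Lambda,\qquad\phi'\asymp\lambda,\qquad\Big|\frac\phi\Lambda-1\Big|+\Big|\frac{\phi'}\lambda-1\Big|+\Big|\frac{\phi''}{\phi'}\Big|\le\frac C\ell.\tag{13}$$

Put $L(t)=\ell(\Lambda^{-1}(t))$ and $m(t)=L(t)/t=1/\lambda(\Lambda^{-1}(t))$. Then $tL'(t)/L(t)=\ell'(\Lambda^{-1}(t))$, so $L$ is regularly varying with index $\gamma$. We have $y=\phi^{-1}$ and $g=y-\log\phi'(y)$. Hence (13) gives

$$\ell(y(t))\asymp L(t),\qquad y'(t)\asymp m(t),\qquad g'(t)=m(t)\{1+O(1/L(t))\}.\tag{14}$$

Combine this with Lemma 1. For $a\le1$ and $h\le n/4$, on the event $|\Gamma_n-n|\le n/4$,

$$\mathbb P\{|X_n-g(\Gamma_n)|>Cm(n)h+a\mid\Gamma_n\}\le2e^{-ha/2}.\tag{15}$$

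Given $U_i=e^x$, the product $U_iJ_i$ has density

$$q_x(z)=e^{-z}\lambda(x-\log z)/\phi'(x).$$

Uniformly in $x$, we have $q_x(z)\le Ce^{-z/2}$ for $z\ge1$, and under $q_x$ the variable $t=-\log z$ has density at most $Ce^{-(1-b)|t|}$. Write $y_i=y(i)$ and $\theta_i=\phi'(y_i)\asymp1/m(i)$. Let $Q_i$ be the law of $D_i^*=\xi_i/\psi'(u_i)$. Then $\theta_iD_i^*=u_i\xi_i$ has density $q_{y_i}$.

*The modification changes the relevant distances $d_n$ by $O(e^{-cn})$.* Let $v_0=e^{-x_0}$. The two Lévy densities agree below $v_0$ and have the same mass above it. Couple the two random measures so that they have the same jumps and clocks below $v_0$, and the same number of jumps above $v_0$.

Once all clocks of large jumps have rung in both systems, the two weight sequences agree index by index. This fails to happen by time $U_n$ with probability at most

$$\mathbb P(\Gamma_n<n/2)+2\Lambda(x_0)e^{-v_0\psi^{-1}(n/2)}=O(e^{-cn}).$$

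For the sequence (2), the functions $\psi$ and $\psi'$ change by $O(e^{-v_0u})$, while $\psi'(u)\ge cu^{-2}$ for large $u$ and $u_i\ge ci$. By (14), $\log u_i$ and $\log\psi'(u_i)$ change by $O(e^{-ci})$. At the same value of $u_i$, the two laws of $\xi_i$ also differ by $O(e^{-ci})$.

For the modified density and tilt $u$, the variable $\xi/t$ has density proportional to $s\mapsto\lambda(-\log(ts))e^{-uts}$. The logarithmic derivatives of this expression in $\log u$ and $\log t$ are bounded by $1+uts$, which has bounded mean. So this law is Lipschitz in $(\log u,\log t)$ for total variation, and $Q_i$ changes by $O(e^{-ci})$.

In Sections 6.4–6.6 we therefore work with the modified density.

### 6.4 Proof of Theorem 2 when $\gamma=0$

Here we read the weights backwards. By (P1) and (P2), $(U_i,J_i,T_i)$ has density

$$\frac{\psi(u)^{i-1}}{(i-1)!}\,v\rho(v)\,e^{-u(v+t)}f_T(t),$$

and $(D_j)_{j>i}$ is conditionally independent of $(U_i,J_i)$ given $T_i$.

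Put $W_i=\log U_i+D_i$, and change variables to $x=-\log t$, $s=\log(1+v/t)$ and $w=\log u+s$. For fixed $t$, both $u(v+t)$ and the Jacobian $\partial(u,v)/\partial(w,s)$ equal $e^{w-x}$. Hence, given $\mathcal G_i=\sigma(X_i,W_i,(D_j)_{j>i})$, the density of $D_i$ is proportional to

$$\lambda\big(X_i-\log(e^s-1)\big)\,\phi(W_i-s)^{i-1},\qquad s>0.\tag{16}$$

The density $f_T$ has cancelled. We shall compare (16) with $Q_i$.

*Step 1: a local energy.* Let $c_0=(1-b)/2$ and

$$\mathcal E(x)=\int\ell'(x+t)^2e^{-c_0|t|}dt .$$

This function is bounded, and $\mathcal E(x+t)\le e^{c_0|t|}\mathcal E(x)$. By the Cauchy–Schwarz inequality, (3) and (12),

$$\Big|\frac1{\ell(x+t)}-\frac1{\ell(x)}\Big|^2\le\frac{|t|e^{c_0|t|}\mathcal E(x)}{\ell(x)^2},\qquad\Big|r(x+t)-\frac1{\ell(x+t)}\Big|\le\frac{C(1+|t|)|\ell'(x+t)|}{\ell(x)}.$$

Thus, for $f=r$ and $f=1/\ell$,

$$\int\{f(x+t)-1/\ell(x)\}^2e^{-2c_0|t|}dt\le C\mathcal E(x)/\ell(x)^2.\tag{17}$$

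Let $\kappa=\phi'/\phi\asymp1/\ell$. The ratios $\phi''/\phi'$ and $\phi'/\phi$ at $x$ are averages of $r(x+t)$ and $1/\ell(x+t)$ against probability densities bounded by $Ce^{-2c_0|t|}$. Therefore

$$|(\log\kappa)'(x)|\le C\sqrt{\mathcal E(x)}/\ell(x).\tag{18}$$

*Step 2: fluctuations of the conditioning variables.* Write $\ell_i=\ell(y_i)=i^{o(1)}$, so that $\theta_i=i\kappa(y_i)\asymp i/\ell_i$. Put $\Delta=X_i-g(i)$ and $\Delta'=W_i-y_i$.

Use (15) with $a=i^{-1/2}$ and $h=z\sqrt i$, where $z\le\log^2i$. It shows that $|X_i-g(\Gamma_i)|$ exceeds $C(1+z)\ell_i/\sqrt i$ with conditional probability at most $2e^{-z/2}$. Let $\Omega_i$ be the event on which

$$|\Gamma_i-i|\le\sqrt i\log i,\qquad|X_i-g(\Gamma_i)|\le C(1+\log^2i)\ell_i/\sqrt i,\qquad U_iJ_i\le\log^2i .$$

Then $\mathbb P(\Omega_i^c)=O(i^{-2})$. On $\Omega_i$ we have $U_iT_i=\phi'(y(\Gamma_i))e^{g(\Gamma_i)-X_i}\asymp\theta_i$, so $D_i\le J_i/T_i\le C\log^2i/\theta_i$. Together with (14), this gives, for large $i$,

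$$|\Delta|+|\Delta'|\le i^{-1/3}\text{ on }\Omega_i,\qquad\mathbb E[\Delta^2+\Delta'^2;\Omega_i]\le C\ell_i^2/i.\tag{19}$$

*Step 3: comparison of densities.* Work on $\Omega_i$, and write $q=q_{y_i}$ and $s=z/\theta_i$. By (16), the conditional density of $\theta_iD_i$ is proportional to $q(z)e^{\alpha(z)+\beta(z)}$, where

$$\alpha(z)=\log\frac{\lambda(X_i-\log(e^s-1))}{\lambda(y_i-\log z)}-\frac\Delta{\ell_i},\qquad\beta(z)=z+(i-1)\log\frac{\phi(W_i-s)}{\phi(W_i)} .$$

We have $X_i-\log(e^s-1)=y_i-\log z+\Delta-\omega$ with $0\le\omega\le s$. Since $0<r<1$,

$$\alpha(z)=\int_0^\Delta\{r(y_i-\log z+t)-1/\ell_i\}\,dt-\omega_1,\qquad0\le\omega_1\le s .$$

In particular $\alpha\le|\Delta|$ and $|\alpha|\le|\Delta|+s$. By (17) and the Cauchy–Schwarz inequality,

$$\int\alpha^2q\le C\Delta^2\mathcal E(y_i)/\ell_i^2+C\theta_i^{-2}.$$

Next,

$$\beta(z)=\int_0^z\Big\{1-\frac{(i-1)\,\kappa(W_i-t/\theta_i)}{i\,\kappa(y_i)}\Big\}dt .$$

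For $z\le\log^2i$, (18) gives

$$|\beta(z)|\le Cz\{1/i+(|\Delta'|+s)\sqrt{\mathcal E(y_i)}/\ell_i\}.$$

In this range $|\alpha|+|\beta|\le1$ for large $i$.

For $z>\log^2i$, use $\lambda(y_i-\log z)\le\lambda(y_i)$ and the bound $\kappa(W_i-t)\ge c/\{\ell_i(1+t)\}$, valid for $t\ge0$. They give $qe^{\alpha+\beta}\le C(1+z/\theta_i)^{-c\theta_i}$. So both $q$ and $qe^{\alpha+\beta}$ have integral $O(e^{-c\log^2i})$ over this range.

Normalizing a vector at most doubles its distance from a given unit vector. Therefore, on $\Omega_i$,

$$H^2\big(\mathrm{law}(D_i\mid\mathcal G_i),Q_i\big)\le4\int q\,\big(e^{(\alpha+\beta)/2}-1\big)^2\le C(\Delta^2+\Delta'^2)\frac{\mathcal E(y_i)}{\ell_i^2}+\frac C{\theta_i^2}.$$

By (19), the expectation of the left side is at most $C\mathcal E(y_i)/i+i^{-2+o(1)}$.

*Step 4: summation.* Since $y_{i+1}-y_i\asymp\ell_i/i\to0$, (12) and Fubini's theorem give

$$\sum_{i>n}\frac{\mathcal E(y_i)}i\le C\int_{y_n}^\infty\frac{\mathcal E(x)}{\ell(x)}dx\le C\int\frac{\ell'(w)^2}{\ell(w)}\int_{y_n}^\infty(1+|w-x|)e^{-c_0|w-x|}dx\,dw .$$

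The inner integral is bounded. If $\Lambda(w)\le\sqrt n$, then $y_n-w\ge\frac12\log n-C$, and the inner integral is $O(n^{-c})$. The sum is thus at most $C\{\mathcal I(\sqrt n)+n^{-c}\}$. Lemma 2 and the maximal coupling theorem finish this case. □

### 6.5 Proof of Theorem 2 when $\gamma=1$

Here we read the weights forwards. We have $\ell(x)\sim x$, $\lambda(x)=x^{o(1)}$, $y(t)=t^{1+o(1)}$ and $r(x)=o(1/x)$. For large $x$ and all $t\ge0$,

$$|\lambda(x+t)/\lambda(x)-1|\le t/x.\tag{20}$$

Let $h$ be the hazard rate of $X_0$, and let $\chi(s)=-\log(1-e^{-s})$. In the logarithmic scale, (P3) says that, for almost every $x$,

$$h(x)=\mathbb E\big[\lambda(x+\chi(X_0-x))\mid X_0>x\big].$$

It also says that, given $X_0,\dots,X_i$ with $X_i=x$, the density of $D_{i+1}$ is

$$p_x(s)=\frac{\lambda(x+\chi(s))}{h(x)}\,h(x+s)\exp\Big\{-\int_x^{x+s}h\Big\}.$$

Each $X_i$ has a density, so null sets of $x$ may be ignored.

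*Step 1: the hazard rate.* The function $\chi$ is decreasing, and the density of $X_0-x$ given $X_0>x$ is at most $h(x+\cdot)$. By (20), for $0<a\le1$,

$$\Big|\frac{h(x)}{\lambda(x)}-1\Big|\le\frac1x\Big\{\chi(a)+\int_0^a\chi(s)h(x+s)\,ds\Big\}.\tag{21}$$

For large $x$, the jumps below $e^{-2x}$ have expected sum at most $e^{-x}/2$. Hence $\mathbb P(X_0>x)\ge\frac12e^{-\Lambda(2x)}$, and so $\int_x^{x+2}h\le x^2$.

Since $\chi\in L^2(0,1)$, Young's inequality and (21) with $a=1$ give $\|h\|_{L^2[x,x+1]}\le Cx^2$. Now take $a=x^{-5}$ in (21) and use the Cauchy–Schwarz inequality. The result is

$$h(x)=\lambda(x)\{1+O(x^{-1}\log x)\}.$$

*Step 2: comparison with exponential laws.* Let $\mathrm{Ex}(\theta)$ be the exponential law with rate $\theta$, and put $s_x=\log^2x/\lambda(x)=x^{o(1)}$. On $[x^{-3},s_x]$, Step 1 and (20) show that the ratio of $p_x$ to the density of $\mathrm{Ex}(\lambda(x))$ is $1+O(x^{-1+o(1)})$.

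Both laws give mass at most $x^{-3+o(1)}$ to $(0,x^{-3})$. Both give mass $O(e^{-c\log^2x})$ to $(s_x,\infty)$, because there $\lambda(x+\chi(s))/h(x)\le2$. Thus

$$H^2\big(p_x,\mathrm{Ex}(\lambda(x))\big)\le x^{-2+o(1)}.$$

We also use $H(\mathrm{Ex}(\theta),\mathrm{Ex}(\theta'))\le|\log(\theta/\theta')|$. Together with (12) and (13), it gives

$$H^2\big(Q_i,\mathrm{Ex}(\lambda(y_i))\big)\le C/\ell(y_i)^2=i^{-2+o(1)}.$$

Apply (15) with $1$ in place of $a$ and $4\log i$ in place of $h$. Outside an event of probability $O(i^{-2})$, we have $|\Gamma_i-i|\le i/4$ and $|X_i-y(\Gamma_i)|\le i^{o(1)}$. Put $F(t)=\log\lambda(y(t))$. By (20) and the last two displays,

$$\mathbb EH^2(p_{X_i},Q_{i+1})\le C\,\mathbb E\big[\{F(\Gamma_i)-F(i)\}^2;\,|\Gamma_i-i|\le i/4\big]+i^{-2+o(1)}.\tag{22}$$

*Step 3: summation.* By the Cauchy–Schwarz inequality, the expectation on the right of (22) is at most

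$$\int_{|t-i|\le i/4}F'(t)^2\,\mathbb E\big[|\Gamma_i-i|;\,|\Gamma_i-i|\ge|t-i|\big]\,dt .$$

The third moment of $\Gamma_i-i$ bounds the inner expectation by $C\sqrt i/\{1+(t-i)^2/i\}$. For fixed $t$, the sum of this bound over the relevant $i$ is at most $Ct$. Summing over $i\ge n$, and using (3) and (14), we obtain at most

$$C\int_{n/2}^\infty tF'(t)^2dt\le C\int_{y(n/2)}^\infty\frac{(1-\ell')^2}{\ell}\,dx\le C\,\mathcal I(\sqrt n).$$

Lemma 2 and the maximal coupling theorem complete the proof. □

### 6.6 Proof of Theorem 3

In view of Theorem 2, it remains to show that statement 1 implies statement 3. Write $L_k=L(2^k)$ and $m_k=m(2^k)$, and let

$$\mathcal K=\{k:L_k\ge k^7\},\qquad\mathcal K'=\mathcal K\cup(\mathcal K+1).$$

By Komlós et al. (1975, 1976), we may assume that $\Gamma_n-n=B(n)+O(\log n)$ almost surely, for a standard Brownian motion $B$. Apply (15) at $n=2^k$, with $h=2^{k/2}k^{-3}$ and $a=2^{-k/2}k^4$. The Borel–Cantelli lemma and (14) give, almost surely,

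$$X_{2^k}-g(2^k)=m_k\{B(2^k)+O(2^{k/2}k^{-3})\}$$

along any set of $k$ on which $L_k\ge ck^7$.

Define

$$S_k=X_{2^{k+1}}-X_{2^k}-g(2^{k+1})+g(2^k),\qquad S_k^B=m_{k+1}B(2^{k+1})-m_kB(2^k).$$

The variance of $S_k^B$ is of order $m_k^22^k$. So almost surely $|S_k^B|>k^{-2}m_k2^{k/2}$ for large $k$. Hence $S_k$ has sign $e_k:=\mathrm{sign}\,S_k^B$ for all large $k\in\mathcal K'$.

A direct calculation gives $\mathrm{Cov}(S_k^B,S_{k+1}^B)=(m_{k+2}-m_{k+1})(L_{k+1}-L_k)$. The correlation $\varrho_k$ of this pair therefore satisfies

$$|\varrho_k|\ge c\,\Big|\log\frac{m_{k+2}}{m_{k+1}}\Big|\,\Big|\log\frac{L_{k+1}}{L_k}\Big|.\tag{23}$$

We have $\mathbb Ee_k=0$ and $\mathbb Ee_ke_{k+1}=\frac2\pi\arcsin\varrho_k$. By the Markov property and the inequality of Gebelein (1941), a function of $B$ before time $s$ and a function of $B$ after time $t>s$ have correlation at most $\sqrt{s/t}$ in absolute value. Thus $(e_k)$ and $(e_ke_{k+1})$ have exponentially decaying covariances.

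The $S_k$ depend on disjoint blocks of weights. By eventual independence, after enlarging the probability space there are independent variables $e_k^\circ\in\{-1,0,1\}$, with means $\mu_k$, such that $e_k=e_k^\circ$ for all large $k\in\mathcal K'$.

Let $(w_k)$ be square summable and supported in $\mathcal K'$. Both $\sum w_ke_k$ and $\sum w_k(e_k^\circ-\mu_k)$ converge in $L^2$, so $\sum w_k\mu_k$ converges. Since $(w_k)$ is arbitrary, $\sum_{\mathcal K'}\mu_k^2<\infty$.

The same argument applies to $e_ke_{k+1}$ and the one-dependent sequence $e_k^\circ e_{k+1}^\circ$. It shows that $\frac2\pi\arcsin\varrho_k-\mu_k\mu_{k+1}$ is square summable over $\mathcal K$. Consequently

$$\sum_{k\in\mathcal K}\varrho_k^2<\infty.\tag{24}$$

If $\gamma>0$, then $\mathcal K$ contains all large $k$, and (23) and (24) force $\gamma=1$. So $\gamma\in\{0,1\}$. Put $\varepsilon_k=|\ell'(\Lambda^{-1}(2^k))-\gamma|$, which is eventually nonincreasing. Because $dx/\ell=d\log\Lambda$, it suffices to prove $\sum\varepsilon_k^2<\infty$.

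If $\gamma=1$, monotonicity gives $|\log(m_{k+2}/m_{k+1})|\ge\varepsilon_{k+2}\log2$. Then $|\varrho_k|\ge c\varepsilon_{k+2}$, and (24) gives the claim.

If $\gamma=0$ and $\ell'\le0$ eventually, then $\ell'$ is bounded and integrable, so $\mathcal I<\infty$ directly.

In the remaining case $\ell'$ decreases to $0$. Then $|\varrho_k|\ge c\varepsilon_{k+1}$, so $\sum_{\mathcal K}\varepsilon_{k+1}^2<\infty$. Monotonicity also gives $\log L_k\ge ck\varepsilon_k$ for large $k$. For large $k\notin\mathcal K$ we therefore have $\varepsilon_{k+1}\le\varepsilon_k\le C(\log k)/k$, which is square summable. □

### 6.7 Proof of Theorem 4

Since $P_0$ is nonatomic, the laws of $\tilde p$ and of $(V_i)$ are obtained from each other by Markov kernels that do not depend on $\rho$. Markov kernels preserve equivalence and nonsingularity. It therefore suffices to compare the laws $P$ and $\hat P$ of the weight sequences.

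By (P1), $(U_i,J_i)$ can be written as a function of $(\Gamma_i,\omega_i)$, where the $\omega_i$ are i.i.d. uniform and independent of $(\Gamma_i)$. A tail event of $(U_i,J_i)$ is invariant under finite permutations of the i.i.d. pairs $(\Gamma_i-\Gamma_{i-1},\omega_i)$. By the Hewitt–Savage law it is trivial. In particular, $(V_i)$ and $(X_i)$ have trivial tails. So $P$ and $\hat P$ either are singular or agree on the tail $\sigma$-field, and agreement is the same as eventual coincidence.

Suppose the weights eventually coincide. Given $(U_j,J_j)_{j>n}$, the vector $(J_1,\dots,J_n)$ has an almost everywhere positive density on $(0,\infty)^n$. For fixed $T_n$, it is mapped diffeomorphically onto $(V_1,\dots,V_n)\in(0,1)^n$. Hence $P$ is equivalent to $\mathrm{Leb}^n\otimes P_n$, where $P_n$ is the law of $(V_i)_{i>n}$. The same holds for $\hat P$.

Let $\hat P(A)=0$, and let $A_n$ be the set of $(v_i)_{i>n}$ whose section in $A$ has positive Lebesgue measure. Then $\hat P_n(A_n)=0$, and

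$$P(A)\le P_n(A_n)\le d_n\to0 .$$

By symmetry, $P$ and $\hat P$ are equivalent.

The $V_i^*$ are independent with positive densities on $(0,1)$, so the same argument applies to their law. Together with Theorem 2, this proves the last assertion. □

### 6.8 Proof of Theorem 5

*Part 1.* Only the necessity of (6) needs proof. Since $\gamma<1/2$, we have $m(n)\sqrt n\to0$. Use (14), and (15) with $h=\sqrt n$ and $a=n^{-1/4}$. Together with the coupling of Section 6.3, they give constants $g_n$ such that $X_n-g_n\to0$ in probability.

If the priors are equivalent, Theorem 4 lets us couple the two random measures so that $D_i=\hat D_i$ for large $i$. Then $\hat X_n-X_n$ is eventually equal to a random variable $S$, and $\hat X_n-g_n\to S$ in probability. Since $(\hat X_n)$ has a trivial tail, $S$ is constant.

With $c=e^S$, we have $\hat J_i=J_i/c$ for all large $i$. The Poisson processes with intensities $\hat\rho(v)$ and $c\rho(cv)$ thus agree on $(0,\varepsilon)$ with probability tending to one as $\varepsilon\to0$. For small $\varepsilon$ their restrictions are not singular, and the Poisson criterion of Section 4 gives (6).

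*Part 2.* We use the second moment method with random signs (see Ingster and Suslina, 2003). The mechanism is related to the randomized shifts of Shamov (2016).

Since $\gamma>1/2$, the function $\{(\sqrt\lambda)'\}^2=r^2\lambda/4=O(x^{1/\gamma-3+o(1)})$ is integrable at infinity. Hence

$$\int_0^\infty\Big\{\sqrt{\rho(v)}-\sqrt{c\rho(cv)}\Big\}^2dv<\infty\qquad\text{for every }c>0.\tag{25}$$

Let $\pi$ be the sequence of ranked normalized jumps. By (25), the law of $(\log T,\pi)$ is equivalent to each of its translates in the first coordinate, and so to a Gaussian average of them. Thus $T$ has a continuous conditional law given $\pi$. This property is shared by every intensity whose Poisson law is equivalent to that of $\rho$.

Partition $(0,\infty)$, from right to left, into intervals $I_1,I_2,\dots$ of $\rho$-mass one. Starting from $\rho_0=\rho$, we obtain $\rho_k$ by modifying $\rho_{k-1}$ on $I_k$. Split $I_k$ into $N$ intervals of equal mass, called cells, and split each cell into two halves of equal mass. Let $e(v)=\pm1$ take opposite values on the two halves, with independent fair choices for different cells. Put $\rho_k=(1+e/2)\rho$ on $I_k$. The likelihood ratio of the two Poisson laws, at the set of jumps $\mathcal J$, is

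$$R(\mathcal J)=\prod_{v\in\mathcal J\cap I_k}\{1+e(v)/2\}.$$

The likelihood ratio for $\pi$ is $\mathbb E[R\mid\pi]$, computed under $\rho_{k-1}$. Its second moment is $\mathbb E[R(\mathcal J)R(\mathcal J')]$, where $\mathcal J$ and $\mathcal J'$ are conditionally independent copies given $\pi$. These two sets are disjoint almost surely, because the ratio of their totals has a continuous conditional law.

So, almost surely, for large $N$ all points of $(\mathcal J\cup\mathcal J')\cap I_k$ lie in distinct cells. The average of $R(\mathcal J)R(\mathcal J')$ over the signs is then $1$. This product is dominated by the integrable variable $(3/2)^{|\mathcal J\cap I_k|+|\mathcal J'\cap I_k|}$. Hence the sign-averaged variance of $\mathbb E[R\mid\pi]$ tends to zero as $N\to\infty$. We can therefore fix $N$ and the signs so that the laws of $\pi$ under $\rho_k$ and $\rho_{k-1}$ are within $\delta2^{-k}$ in total variation.

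Let $\hat\rho=\lim\rho_k$. Realize all these Poisson processes as thinnings of one with intensity $3\rho/2$. Then the sequence $\pi$ under $\rho_k$ converges almost surely, in the $\ell^1$ norm, to the one under $\hat\rho$. Total variation is lower semicontinuous under weak convergence, so the laws of $\tilde p$ and $\hat p$ are within $\delta<1$. By Theorem 4 they are equivalent.

Finally, $\int(\sqrt{\hat\rho}-\sqrt\rho)^2=\infty$. By (25) and the triangle inequality, (6) fails for every $c$. □
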